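# The Networked Competitive Bivirus SIS Model on Arbitrary Digraphs: Perpetual Waves, and Convergence for Most Healing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the networked competitive bivirus susceptible-infected-susceptible (SIS) model without assuming that its two layers are strongly connected. First, we construct a six-node network on which the model is strongly monotone in the interior of the state space and has only hyperbolic equilibria. Nevertheless, from an open set of initial states, the viruses displace each other forever, both in continuous time and for every admissible sampling period. Second, we show that in continuous time such behavior is exceptional. For every network, every interior initial state and almost all healing rates, the trajectory converges to an exponentially stable equilibrium. This holds for a general class of monotone population models with invariant extinction faces. Finally, for a fixed network, interior initial state and bounded range of healing rates, the discrete-time model with small sampling period $h$ converges to the same equilibrium, outside a set of rates of measure $O(h)$.

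## I. Introduction

A model of competing epidemics is usually consulted about the eventual outcome: which virus survives, and at what level. Such a question presupposes that trajectories settle down. For the networked bivirus SIS model, the reason to expect this is monotonicity.

Ye, Anderson and Liu [1, Theorem 3.6] proved that, for generic rates, almost every trajectory of the continuous-time model converges. Anderson and Ye [2] proved that the equilibria are generically nondegenerate. Gracy, Liu, Başar and Uribe [3] showed that the Euler discretization is also monotone, and asked what kinds of behavior it exhibits. All three papers assume that each virus spreads over a strongly connected graph. This excludes reservoirs, dead-end hosts and one-way routes between communities.

Removing the assumption creates a difficulty at the boundary of the state space. A virus can become exponentially rare in part of the network and later reinvade it, and this could happen infinitely often. The generic convergence theorems of Hirsch [4] and of Poláčik and Tereščák [5] require strong monotonicity on the closure of the orbit, which is lost on the extinction faces. Without strong monotonicity, the limit set dichotomy behind Hirsch's theorem can fail [6]. Attractors are still restricted [7], but the limit set of an open set of trajectories need not be an attractor.

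The present paper makes the following contributions.

i) We give a six-node network with reducible layers on which the viruses alternate forever from an open set of initial states, in continuous and in discrete time. Neither irreducibility of the Jacobian in the interior nor hyperbolicity of all equilibria prevents this; see Theorem 1.

ii) For arbitrary layers and any interior initial state, we prove convergence in continuous time for almost all healing rates. The proof covers all monotone population models satisfying Assumption 3 below; see Theorem 2 and Corollary 1.

iii) For a fixed network, interior initial state and bounded box of healing rates, we show that the discrete-time model reaches the same limit outside a set of rates of measure $O(h)$; see Theorem 3.

The example draws on the slowing cycles of May and Leonard [8] and on rings of repressors [9]. Rings of even length are known to support long transient oscillations [10], and a decaying reservoir makes them permanent here. The proof of Theorem 2 begins by bounding a derivative with respect to a monotone parameter, in the spirit of Struwe's monotonicity trick [11]. Its main step shows that endless reinvasion violates this bound.

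### Paper Outline

Section II contains the model, the assumptions and the preliminary lemmas. Section III constructs the waves. Sections IV and V treat convergence in continuous and in discrete time, respectively, and Section VI concludes.

### Notations and Preliminaries

Inequalities between vectors or matrices are entrywise, $x\gg\mathbf 0$ means that all entries are positive, and $|\cdot|$ is the maximum norm. "Almost all" refers to Lebesgue measure. A *sink* is an equilibrium with Hurwitz Jacobian. The letter $C$ denotes positive constants that may change from line to line.

A matrix is Metzler if its off-diagonal entries are nonnegative. We use two standard facts. The spectral abscissa $s(A)$ of a Metzler matrix $A$ is an eigenvalue with a nonnegative left eigenvector. If $A(t)$ is Metzler, the transition matrix of $\dot w=A(t)w$ is nonnegative; we refer to this as *comparison*.

## II. Problem Formulation

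### A. Model

Let $x_i^\ell$ be the fraction of node $i\in\{1,\dots,n\}$ infected with virus $\ell\in\{1,2\}$, and let $s_i=1-x_i^1-x_i^2$. The continuous-time model is

$$\dot x_i^\ell=s_i\sum_j\beta_{ij}^\ell x_j^\ell-\delta_i^\ell x_i^\ell. \tag{1}$$

We write it as $\dot x=f_\delta(x)$, where $x=(x^1,x^2)$ and $\delta\in\mathbb R^{2n}$ lists the healing rates. We put $B^\ell=[\beta^\ell_{ij}]$ and $J=Df_\delta$. The discrete-time model of [3] is

$$x(k+1)=F(x(k)),\qquad F(x)=x+hf_\delta(x). \tag{2}$$

The state space is $\mathcal D=\{x\ge\mathbf 0: x^1+x^2\le\mathbf 1\}$.

System (1) belongs to the larger class

$$\dot x=f_\delta(x)=\big(M(x)-\operatorname{diag}(\delta)\big)x,\qquad x\in\mathbb R^m_+. \tag{3}$$

Given $\sigma\in\{\pm1\}^m$, put $P=\operatorname{diag}(\sigma)$ and write $x\preceq y$ if $Px\le Py$. For system (1), $\sigma$ equals $1$ on the coordinates of virus 1 and $-1$ on those of virus 2.

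### B. Assumptions

**Assumption 1.** All $\delta_i^\ell>0$, all $\beta_{ij}^\ell\ge0$, and $x(0)\in\operatorname{Int}\mathcal D$.

**Assumption 2.** The sampling period satisfies $h>0$ and $h\big(\delta_i^\ell+\sum_j(\beta_{ij}^1+\beta_{ij}^2)\big)\le1$ for all $i,\ell$.

Assumption 2 is [3, Assumption 6]. We impose no connectivity condition. For system (3) we need the following.

**Assumption 3.** There are a compact set $\mathcal X\subset\mathbb R^m_+$ and a bounded open box $\Delta\subset\mathbb R^m$ such that:

i) $M$ is $C^1$ near $\mathcal X$, and $\mathcal X$ is positively invariant for every $\delta\in\Delta$;

ii) for $i\ne j$, either $M_{ij}\equiv0$, or else $M_{ij}>0$ on $\mathcal X$ and $\sigma_i=\sigma_j$, in which case we write $j\to i$;

iii) $PJ(x)P$ is Metzler for $x\in\mathcal X$.

Condition iii) is required on $\mathcal X$ only, not on a neighborhood of it. Diagonal $M$ gives the Kolmogorov systems for two competing communities of mutualists [12], whenever they have such an invariant set.

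### C. Technical preliminaries

**Lemma 1.** Let Assumption 1 hold, and let $\Delta$ be an open box with compact closure in $(0,\infty)^{2n}$. For small $s_*>0$, the set $\mathcal X=\{x\in\mathcal D:s_i\ge s_*\ \forall i\}$ contains $x(0)$, and system (1) satisfies Assumption 3. If $\delta\in\Delta$ and Assumption 2 holds, then $F$ maps $\mathcal X$ into itself and preserves $\preceq$ on $\mathcal D$.

*Proof:* Let $d>0$ be a lower bound for the rates in $\Delta$, and let $b_i=\sum_{j,\ell}\beta^\ell_{ij}$. Then $\dot s_i\ge d-(d+b_i)s_i$ and $\dot x_i^\ell\ge-\delta_i^\ell x_i^\ell$. This gives invariance for both systems if $s_*\le\min_i d/(d+b_i)$.

The nonzero entries of $M$ are $s_i\beta_{ij}^\ell$. The off-diagonal entries of $PJP$ that can be nonzero are $s_i\beta^\ell_{ij}$ and $(B^\ell x^\ell)_i$. Under Assumption 2, $I+hPJP\ge0$ on the convex set $\mathcal D$. $\square$

Write $j\rightsquigarrow i$ if $j=i$ or a directed path leads from $j$ to $i$.

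**Lemma 2.** Let Assumption 3 hold, and fix $x(0)\in\mathcal X$ with $x(0)\gg\mathbf 0$. There is a $C$ such that $x_j(t)\le Cx_i(t)$ whenever $j\to i$, $t\ge0$ and $\delta\in\Delta$. In the setting of Lemma 1, the same holds for system (2), uniformly for small $h$.

*Proof:* Let $G$ be the adjacency matrix of $\to$. On $\mathcal X\times\Delta$,
$$N_-:=C^{-1}G-CI\le M(x)-\operatorname{diag}(\delta)\le C(G+I)=:N_+.$$
Hence $e^{N_-}x(t-1)\le x(t)\le e^{N_+}x(t-1)$ for $t\ge1$. The $(i,l)$ entry of $e^{N_\pm}$ is positive exactly when $l\rightsquigarrow i$. If $j\to i$, row $j$ of $e^{N_+}$ is therefore bounded by a multiple of row $i$ of $e^{N_-}$. For $t\le1$, use $x_i(t)\ge e^{-C}x_i(0)$.

For system (2), replace $e^{N_\pm}$ by $(I+hN_\pm)^{\lceil1/h\rceil}$. These matrices vanish wherever $e^{N_\pm}$ does, and converge to it as $h\to0$. $\square$

**Lemma 3.** Let $N$ be Metzler, and suppose that $E(t)=(e^{Nt})_{ij}$ is not identically zero. Then $E(t)>0$ for $t>0$, and $\dot E/E$ has a finite limit as $t\to\infty$.

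*Proof:* Choose $c>\rho(N)$ with $N+cI\ge0$. Positivity follows from the exponential series. Write $E(t)=\sum_lp_l(t)e^{\nu_lt}$ with distinct $\nu_l$ and nonzero polynomials $p_l$.

The series $\sum_k((N+cI)^k)_{ij}z^k$ has nonnegative coefficients, and its poles are the numbers $1/(\nu_l+c)$. By Pringsheim's theorem, its radius of convergence is a pole. So some exponent, say $\nu_1$, is real and satisfies $|\nu_l+c|\le\nu_1+c$ for all $l$. Hence $\operatorname{Re}\nu_l<\nu_1$ for $l\neq1$, and $\dot E/E\to\nu_1$. $\square$

Call $\delta$ *regular* if $J$ is nonsingular at every equilibrium in $\mathcal X$. There are then finitely many such equilibria. The next lemma adapts [2, Theorem 3.1].

**Lemma 4.** Under Assumption 3, almost every $\delta\in\Delta$ is regular.

*Proof:* Let $e$ be an equilibrium with support $S$, and let $Z$ be the complement of $S$. The equations indexed by $Z$ force $M_{ZS}\equiv0$. For $x_S\gg\mathbf 0$, define $\Gamma_i(x_S)=(M_{SS}(x_S,0)x_S)_i/x_i$, $i\in S$. Then $\Gamma(e_S)=\delta_S$, and $J(e)$ is block triangular with diagonal blocks
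$$\operatorname{diag}(e_S)D\Gamma(e_S),\qquad M_{ZZ}(e)-\operatorname{diag}(\delta_Z).$$
By Sard's theorem, almost every $\delta_S$ is a regular value of $\Gamma$, and then has countably many preimages. At each preimage, the determinant of the second block is a nonzero polynomial in $\delta_Z$. The exceptional set for each $S$ is a countable union of compact sets, so it is null by Fubini's theorem. $\square$

### D. Problem Statements

For arbitrary layers, we ask the following questions.

i) Do monotonicity and hyperbolicity of the equilibria force almost every trajectory to converge?

ii) If not, does convergence hold for typical rates?

iii) For how large a set of rates can system (2) miss the outcome of system (1)?

## III. Systems (1) and (2) admit perpetual waves

Consider a ring of nodes $i\in\mathbb Z/4$, a reservoir $R$ and a linking node $L$. The *resident* virus at ring node $i$ is $\ell(i)=1$ for odd $i$ and $\ell(i)=2$ for even $i$. All healing rates equal $1$. The nonzero infection rates are

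$$\begin{gathered}\beta^{\ell(i)}_{ii}=1.1,\qquad\beta^{\ell(i)}_{iR}=1,\qquad\beta^{\ell(i+1)}_{i,i+1}=250,\\ \beta^1_{RR}=\beta^2_{RR}=0.7,\qquad\beta^2_{RL}=1,\qquad\beta^2_{LL}=0.5,\qquad\beta^1_{L1}=1.\end{gathered} \tag{4}$$

Assumption 2 reads $0<h\le1/253.1$.

**Theorem 1.** For network (4), the following hold.

i) The matrix $PJP$ is irreducible at every point of $\operatorname{Int}\mathcal D$.

ii) System (1) has exactly eight equilibria in $\mathcal D$, and all are hyperbolic.

iii) For system (1), and for system (2) with each $h$ satisfying Assumption 2, there is a nonempty open set of initial states in $\operatorname{Int}\mathcal D$ whose trajectories satisfy
$$\liminf|x^\ell|=0,\qquad\limsup|x^\ell|\ge1/25,\qquad\ell=1,2.$$
These trajectories converge neither to the set of equilibria nor to a periodic orbit.

Put $y_i=x_i^{\ell(i)}$, $w_i=x_i^{\ell(i+1)}$ and $r_i=x_R^{\ell(i)}$. The ring equations are

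$$\dot y_i=s_i(1.1y_i+r_i)-y_i,\qquad\dot w_i=250s_iy_{i+1}-w_i. \tag{5}$$

The mechanism is as follows. An outbreak at node $i$ at time $t$ suppresses the resident of node $i-1$, and so releases the resident of node $i-2$. The latter grows at rate $0.1$ from the reservoir level $e^{-0.3t}$, and breaks out near time $4t$. Two such sequences of outbreaks, one for each virus, can interlace forever.

*Proof of i) and ii):* Every row of $B^1$ and of $B^2$ is nonzero. In $\operatorname{Int}\mathcal D$, the two coordinates of each node therefore influence each other. The union of the two layers is strongly connected, which proves i).

On $\mathcal D$ we have

$$\dot x_L^2\le-0.5x_L^2,\qquad\dot x_R^\ell\le-0.3x_R^\ell+x_L^2. \tag{6}$$

At an equilibrium, therefore, $x_L^2=x_R^\ell=0$ and $x_L^1=y_1/(1+y_1)$. These four coordinates contribute negative scalar blocks to a block triangular Jacobian, so only the ring needs attention.

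At an equilibrium, $s_i=(1-y_i)/(1+250y_{i+1})$, and either $y_i=0$ or $1.1y_i+250y_{i+1}=0.1$. If $y_i>0=y_{i+1}$, then $y_i=1/11$ and $y_{i-1}=0$. The equilibria with some $y_i=0$ thus correspond to the seven independent sets of the four-cycle.

For these seven, list first the vanishing $y_i$, then $w_i,y_i$ for each positive $y_i$, and then the remaining $w_i$. The ring Jacobian becomes triangular. Its diagonal entries are $1.1s_i-1$ with $s_i\in\{1,11/261\}$, or $-0.1$, or $-1-250y_{i+1}$. None is zero.

The last equilibrium has all $y_i=\bar y=1/2511$. By circulant symmetry, its ring eigenvalues solve
$$z^2+1.1z+\bar y(1.1+250\omega)=0,\qquad\omega^4=1.$$
For $\omega=\pm1$ there is no root on the imaginary axis. For nonreal $\omega$, such a root would require $250^2\bar y=1.1^3$, which is false. $\square$

To prove iii), we treat both systems at once, with $h=0$ standing for system (1). For $h>0$, times are multiples of $h$, a dot denotes the forward difference quotient, and integrals are left Riemann sums. Equations (5) and (6) then hold verbatim.

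Let $[\rho]=h^{-1}\log(1+h\rho)$, with $[\rho]=\rho$ if $h=0$. Define
$$a=[0.1],\qquad c=-[-0.3],\qquad\kappa=\sqrt{1+c/a},\qquad\theta=1/25.$$
Then $0.0999\le a\le0.1$, $0.3\le c\le0.301$ and $2\le\kappa\le2.01$.

Start the clock at a large time $T$, at any state of $\operatorname{Int}\mathcal D$ satisfying

$$\begin{gathered}s_i>\tfrac12\ \ (i\in\mathbb Z/4),\qquad y_0>\theta,\qquad w_0<\theta/2,\qquad x_L^2<e^{-cT},\\ e^{a(\kappa-1)T}y_1,\ \ e^{cT}y_2,\ \ e^{cT}y_3,\ \ e^{cT}x_R^1,\ \ e^{cT}x_R^2\ \in(1,2).\end{gathered} \tag{7}$$

These conditions define a nonempty open set. In the rest of this section, all constants are absolute and $T$ exceeds a sufficiently large absolute constant. We record five estimates for $T\le t_0\le t$.

**(E1)** By (6), $r_i\le Ce^{-ct}$. Since $\dot x_R^\ell\ge(-0.3-x_R^1-x_R^2)x_R^\ell$, it follows that $r_i\ge e^{-ct}/2$. Next, $\dot s_i\ge1-253.1s_i$ gives $s_i\ge1/254$. Thus $\dot y_i\ge e^{-ct}/508-y_i$, and so $y_i\ge e^{-ct}/508$.

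**(E2)** We have $(0.1-1.1(y_i+w_i))y_i\le\dot y_i\le0.1y_i+r_i$. With (E1), this gives
$$\exp\Big(-2\int_{t_0}^t(y_i+w_i)\Big)\le\frac{y_i(t)}{y_i(t_0)e^{a(t-t_0)}}\le C.$$

**(E3)** We have $\dot w_i\le250y_{i+1}-w_i$. In particular, $\int_{t_0}^tw_i\le1+250\int_{t_0}^ty_{i+1}$.

**(E4)** While $w_i\le\theta$, we have $\dot y_i\ge y_i(0.056-1.1y_i)$. So $\dot y_i\ge0.012y_i$ when $y_i\le\theta$, and the inequality $y_i\ge\theta$ is preserved. For $h>0$, this uses that $y+hy(0.056-1.1y)$ increases on $[0,1]$.

**(E5)** Suppose that $y_{i+1}\ge\theta$ on $[t_0,t]$. Then $\dot s_i\le1-11s_i$ there, so $s_i\le0.1$ from time $t_0+1$ on. Hence $\dot y_i\le-0.89y_i+r_i$ from that time on, and
$$y_i(t)\le Ce^{-0.89(t-t_0)}+Ce^{-ct}.$$

Define the *predicted outbreak time* $\tau_i(t)=t-a^{-1}\log y_i(t)$.

**Lemma 5.** There is an absolute constant $C_*$ with the following property. Suppose that at some time $t_0\ge T$,
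$$y_i\ge\theta,\qquad w_i\le\theta/2,\qquad\tau:=\tau_{i+1}(t_0)\in[1.9t_0,2.1t_0],\qquad\tau_{i+2}(t_0)\ge3t_0.$$
Then there is a first time $t_1>t_0$ with $y_{i+1}(t_1)\ge\theta$. It satisfies $w_{i+1}(t_1)\le\theta/2$ and
$$|t_1-\tau|,\quad|\tau_{i+2}(t_1)-\tau_{i+2}(t_0)|,\quad|\tau_{i+3}(t_1)-\kappa^2\tau|\ \le C_*.$$

*Proof:* Estimates (E1)–(E5) hold for every index, so take $i=0$. By (E2), on $[t_0,2.2t_0]$,

$$y_1(t)\le Ce^{a(t-\tau)},\qquad y_2(t)\le Ce^{-0.07t_0}. \tag{8}$$

By (E3), $w_1(t)\le e^{-(t-t_0)}+Ce^{-0.07t_0}$ there. Hence $w_1\le\theta/2$ on $[1.5t_0,2.2t_0]$, and $\int_{t_0}^\tau(y_1+w_1)\le C$.

By (E2), $y_1\ge1/C$ at the last time not exceeding $\tau$. By (E4), $t_1\le\tau+C$. By (8), $t_1\ge\tau-C$.

Next, (E3) and (8) give $w_0(t)\le\theta/2+Ce^{a(t-\tau)}$. So $w_0\le\theta$ up to a time $t'\le t_1$ with $t'=\tau-O(1)$. By (E4), $y_0\ge\theta$ on $[t_0,t']$. Apply (E5) to node $3$ up to time $t'$, and (E2) afterwards. This yields

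$$y_3(t)\le Ce^{-0.89(t-t_0)}+Ce^{-ct},\qquad t_0\le t\le t_1. \tag{9}$$

Since $t_1\ge1.8t_0$, we have $0.89(t_1-t_0)\ge ct_1$. With (E1), this gives $\log y_3(t_1)=-ct_1+O(1)$. Equivalently, $\tau_3(t_1)=\kappa^2t_1+O(1)$.

Finally, (8), (9) and (E3) give $\int_{t_0}^{t_1}(y_2+w_2)\le C$. By (E2), $\tau_2(t_1)=\tau_2(t_0)+O(1)$. $\square$

*Proof of Theorem 1 iii):* Start from $t_0=T$, and apply Lemma 5 at time $t_k$ with $i=k\bmod4$ to obtain $t_{k+1}$. To check that this can be repeated, put
$$\varepsilon_k=\max\Big\{\Big|\frac{t_k}{\kappa^k}-T\Big|,\ \Big|\frac{\tau_{k+1}(t_k)}{\kappa^{k+1}}-T\Big|,\ \Big|\frac{\tau_{k+2}(t_k)}{\kappa^{k+2}}-T\Big|\Big\}.$$
By (7), $\varepsilon_0\le7$. If $\varepsilon_k\le T/100$, the timing hypotheses of Lemma 5 hold at $t_k$. The lemma then supplies the other two hypotheses at $t_{k+1}$, and gives $\varepsilon_{k+1}\le\varepsilon_k+C_*\kappa^{-k-1}$. By induction, $\varepsilon_k\le7+C_*\le T/100$ for all $k$.

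Since $y_k(t_k)\ge\theta$, both upper limits are at least $\theta$. By (8) and (9), $y_{k+1}$ and $y_{k+3}$ tend to zero uniformly on $[1.2t_k,1.5t_k]$. Every other coordinate of virus $\ell(k+1)$ either decays by (6) or is fed only by these two. Hence $|x^{\ell(k+1)}|\to0$ at the end of these intervals, and both lower limits are zero.

The face $x^1=\mathbf 0$ is invariant, so the limit set is not a periodic orbit. For $k\ge1$, the time $t_k$ is a first crossing of $\theta$, so $y_k+w_k\le2\theta$ at that time. Thus $\dot y_k(t_k)\ge0.012\theta$, and the trajectory does not approach the set of equilibria. $\square$

**Remark 1.** Theorem 1 is consistent with [4] and [5]. The limit set lies in $\partial\mathcal D$, at points where $PJP$ is reducible. Moreover, the system is not monotone on any neighborhood of that set, because entries $(B^\ell x^\ell)_i$ of $PJP$ become negative just outside $\mathcal D$.

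## IV. Convergence for almost all healing rates

The waves above rely on the two viruses sharing the slowdown factor $\kappa^2$. A larger network might conceivably maintain such a balance through feedback, and so make the waves robust. The next theorem rules this out.

**Theorem 2.** Consider system (3) under Assumption 3, and fix $x(0)\in\mathcal X$ with $x(0)\gg\mathbf 0$. The set of $\delta\in\Delta$ for which $x(t)$ converges to a sink is open and has full measure in $\Delta$.

We work with the coordinates $u_i=\sigma_i\log x_i$, which satisfy
$$\dot u_i=\sigma_i\Big(\sum_jM_{ij}(x)\frac{x_j}{x_i}-\delta_i\Big).$$
Let $A(t)$ be the Jacobian of the right-hand side with respect to $u$, evaluated along the trajectory. Then $\ddot u=A\dot u$. For $i\ne j$ we have $A_{ij}=(x_j/x_i)(PJP)_{ij}$, so $A$ is Metzler.

By Lemma 2, $\dot u$ and $A$ are bounded. Differentiating the ratios $x_j/x_i$ and the coefficients $M_{ij}$ separately, and using Assumption 3 ii), we get for every vector $w$

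$$|Aw|\le C\sum_{j\to i}\frac{x_j}{x_i}|w_j-w_i|+C\sum_jx_j|w_j|. \tag{10}$$

Vary the rates along $\delta-\lambda\sigma$, and let $v=\partial u/\partial\lambda$. Then

$$\dot v=Av+\mathbf 1,\qquad v(0)=\mathbf 0, \tag{11}$$

so $v\ge\mathbf 0$. Put $q_i=x_iv_i$ and $V=\sum_iq_i$. Thus $q=P\,\partial x/\partial\lambda$, and

$$\dot q=PJPq+x. \tag{12}$$

The function $t\dot u$ solves (11) with the bounded source $\dot u$ in place of $\mathbf 1$. By comparison, $t|\dot u_i|\le Cv_i$. Therefore

$$|\dot x(t)|\le CV(t)/t. \tag{13}$$

**Lemma 6.** For almost every $\delta\in\Delta$, there is a sequence $T_k\to\infty$ such that

$$\sup_k\int_0^\infty V(t)\min\Big\{\frac t{T_k},\frac{T_k}t\Big\}\frac{dt}t<\infty. \tag{14}$$

*Proof:* We have $V=\partial(\sigma^\top x)/\partial\lambda\ge0$, and $\sigma^\top x$ is bounded on $\mathcal X$. Integrating along lines parallel to $\sigma$ gives $\int_\Delta V(t)\,d\delta\le C$, uniformly in $t$. The kernel in (14) has total mass $2$. So for every integer $T$ in place of $T_k$, the integral in (14) has integral at most $2C$ over $\Delta$. By Fatou's lemma, its lower limit as $T\to\infty$ is finite almost everywhere. $\square$

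**Proposition 1.** If $\delta$ is regular and (14) holds, then $x(t)$ converges to a sink.

*Proof:* Suppose not. We find times $t_k$ at which a coordinate is moving and its sensitivity is $O(t_k)$. We then show that the sensitivity must be larger.

**Step 1 (times of motion).** By (12), $\dot V\ge-CV$, so $V(t)\le C\int_t^{t+1}V$. With (14) for $k=1$, this gives $V(t)=O(t^2)$.

Choose disjoint small open neighborhoods $U_e$ of the equilibria $e\in\mathcal X$. If $e$ is a sink, choose $U_e$ inside its basin, so that the trajectory never enters it.

Otherwise $s(PJ(e)P)>0$, because this number is an eigenvalue and $J(e)$ is nonsingular. Slightly lower the diagonal entries and the positive off-diagonal entries of $PJ(e)P$. For small $U_e$, this gives a Metzler matrix $N_e$ with $\gamma=s(N_e)>0$ and $PJP\ge N_e$ on $U_e\cap\mathcal X$.

For $t\ge1$ we have $v_i\ge1/C$ and $x_i\ge e^{-Ct}$. Pair (12) with a nonnegative left eigenvector of $N_e$ for $\gamma$. If the trajectory stays in $U_e$ throughout $[T,QT]$, we obtain
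$$V(QT)\ge e^{\gamma(Q-1)T-CT}.$$
For a sufficiently large fixed $Q$ and all large $T$, this contradicts $V(t)=O(t^2)$.

Hence, for large $k$, there is a $t_k\in[T_k,QT_k]$ with $x(t_k)$ outside every $U_e$. There $|f_\delta|$ is bounded below. Recall that $|\dot x_i|=x_i|\dot u_i|$, with both factors bounded. After passing to a subsequence, there are an index $i_*$ and constants $c_0,K>0$ such that

$$x_{i_*}(t_k)\ge c_0,\qquad|\dot u_{i_*}(t_k)|\ge c_0,\qquad v_{i_*}(t_k)\le Kt_k. \tag{15}$$

The last bound follows from (14) and $V(t_k)\le Ct_k\int_{t_k}^{2t_k}V\,dt/t$.

**Step 2 (the rescaled past is piecewise affine).** Fix $\epsilon\in(0,1)$ and a small $\eta>0$. From now on, $C$ is independent of $\epsilon$, $\eta$ and $k$.

The functions $\tau\mapsto u(t_k\tau)/t_k$ are uniformly bounded and uniformly Lipschitz on $[\epsilon,1]$. Along a subsequence they converge uniformly to a function $z$, with
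$$|z(\tau)|\le C\tau,\qquad z_{i_*}(1)=0.$$
We claim that, along a further subsequence, there is a finite partition of $[\epsilon,1]$ with two properties. The function $z$ is affine on each piece. On each compact set $H$ in the interior of a piece,

$$\limsup_k\ \sup_{\tau\in H}|\dot u(t_k\tau)-z'(\tau)|\le C\eta. \tag{16}$$

By (13) and (14), the length of the curve $x$ over $[\epsilon t_k,t_k]$ is bounded in $k$. Cut this time interval into a bounded number of subintervals, over each of which the length is at most $\eta$. Pass to a subsequence so that their number is constant and their endpoints, divided by $t_k$, converge. It suffices to treat one subinterval $[\alpha_k,\alpha_k']$ whose rescaled limit $[\alpha,\alpha']$ has positive length.

Its duration tends to infinity, so the minimum of $|f_\delta(x(t))|$ over it tends to zero. Along a subsequence, $x$ therefore stays within $2\eta$ of one equilibrium $e$. Since $J(e)$ is nonsingular and $\eta$ is small, $|x-e|\le C|f_\delta(x)|$ there. Consequently,
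$$\int_{\alpha_k}^{\alpha_k'}|x-e|\,dt\le C\eta.$$

Let $N=M(e)-\operatorname{diag}(\delta)$ and $\hat x(t)=e^{N(t-\alpha_k)}x(\alpha_k)$. By Lemma 2, $|\dot x_i-(Nx)_i|\le C|x-e|\,x_i$. Comparison gives $e^{-C\eta}\hat x\le x\le e^{C\eta}\hat x$ on $[\alpha_k,\alpha_k']$. Using Lemma 2 again,

$$\frac{\dot x_i}{x_i}=\frac{(N\hat x)_i}{\hat x_i}+O(\eta). \tag{17}$$

Now
$$\hat x_i(t)=\sum_{j\rightsquigarrow i}\big(e^{N(t-\alpha_k)}\big)_{ij}\,x_j(\alpha_k).$$
Let $\mu_{ij}$ be the limit supplied by Lemma 3. At $t=t_k\tau$, the $j$th term has logarithmic derivative $\mu_{ij}+o(1)$ and equals
$$\exp\big(t_k(g_{ij}(\tau)+o(1))\big),\qquad g_{ij}(\tau)=\sigma_jz_j(\alpha)+\mu_{ij}(\tau-\alpha).$$
Both statements hold uniformly on compact subsets of $(\alpha,\alpha')$.

Hence $\sigma_iz_i=\max_jg_{ij}$. Away from the finitely many crossings of distinct lines $g_{ij}$, the logarithmic derivative of $\hat x_i$ converges locally uniformly to the slope of this maximum. With (17), this proves the claim.

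**Step 3 (an approximate solution of the variational equation).** Refine the partition so that each function $z_j$ and $z_j-z_i$ is, on each open piece, either identically zero or nowhere zero.

Define a continuous map $\varphi$ of $[\epsilon,1]$ piece by piece. It equals the left endpoint on the first quarter of the piece, has slope $2$ on the middle half, and equals the right endpoint on the last quarter. Then $\varphi(\tau)\le2\tau$ and $\varphi(1)=1$. With $\tau=t/t_k$, put
$$w(t)=t_k\big(\varphi(\tau)\dot u(t)-z(\varphi(\tau))\big),\qquad\epsilon t_k\le t\le t_k.$$
This function is Lipschitz, and

$$|w(t)|\le Ct,\qquad|w_{i_*}(t_k)|\ge c_0t_k. \tag{18}$$

Since $\ddot u=A\dot u$ and $z$ is affine on each piece, almost everywhere we have
$$\dot w-Aw=\varphi'(\tau)\big(\dot u(t)-z'(\tau)\big)+t_kA(t)z(\varphi(\tau)).$$
The first term vanishes outside the middle halves, where (16) applies.

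We show that the second term tends to zero uniformly. Let $\zeta$ be either $z_j$, or $z_j-z_i$ for an edge $j\to i$. If $\zeta$ vanishes at an endpoint of a piece, then $\zeta\circ\varphi$ vanishes on the adjacent quarter. If $\zeta$ vanishes on a whole piece, so does $\zeta\circ\varphi$. Hence there is a $\gamma'>0$, independent of $k$, such that $|\zeta(\tau)|\ge\gamma'$ whenever $\zeta(\varphi(\tau))\ne0$.

At such $\tau$, consider the corresponding coefficient in (10), namely $x_j$ or $x_j/x_i$. For large $k$, its logarithm has modulus at least $\gamma't_k/2$. The coefficient is bounded above, so it is at most $e^{-\gamma't_k/2}$. By (10), the second term tends to zero. For all large $k$, therefore,

$$|\dot w-Aw|\le C\eta\quad\text{almost everywhere on }[\epsilon t_k,t_k]. \tag{19}$$

**Step 4 (the contradiction).** Let $\Psi\ge0$ be the transition matrix of $A$, and let $p(t)$ be the sum of row $i_*$ of $\Psi(t_k,t)$. By (11) and (15),
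$$\int_0^{t_k}p(t)\,dt=v_{i_*}(t_k)\le Kt_k.$$
Apply variation of constants to $w$ on $[t,t_k]$. By (18) and (19),
$$c_0t_k\le Ct\,p(t)+C\eta Kt_k,\qquad\epsilon t_k\le t\le t_k.$$
Choose $\eta$ so that $C\eta K\le c_0/2$. Then $p(t)\ge c_0t_k/(2Ct)$. Integrating over $[\epsilon t_k,t_k]$ gives
$$K\ge\frac{c_0}{2C}\log\frac1\epsilon.$$
The constants $K$, $c_0$ and $C$ do not depend on $\epsilon$, so this fails for small $\epsilon$. $\square$

*Proof of Theorem 2:* Full measure follows from Lemmas 4 and 6 and Proposition 1. A sink and a neighborhood attracted to it persist under small changes of $\delta$. By continuous dependence, convergence to a sink is therefore an open condition on $(\delta,x(0))$. $\square$

**Corollary 1.** Let $B^1,B^2$ be arbitrary nonnegative matrices. For almost every $\delta\in(0,\infty)^{2n}$, the initial states from which system (1) converges to a sink form a relatively open subset of $\mathcal D$ of full measure.

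*Proof:* The pairs $(\delta,x(0))$ with this property form a relatively open set. By Lemma 1 and Theorem 2, its section at each interior $x(0)$ has full measure. Apply Fubini's theorem. $\square$

**Remark 2.** Corollary 1 removes strong connectivity from the convergence statement of [1, Theorem 3.6]. In [1], genericity is needed only to make the set of equilibria finite. Here it does more: by Theorem 1, the exceptional rates can include points at which every equilibrium is hyperbolic.

## V. Analysis of the discrete-time model

Fix $B^1,B^2\ge0$, a state $x(0)\in\operatorname{Int}\mathcal D$, and an open box $\Delta$ with compact closure in $(0,\infty)^{2n}$. Call $\delta$ *good* if the solution $x(t;\delta)$ of system (1) converges to a sink, and denote that sink by $x^*(\delta)$. We first show that the outcome changes only a bounded number of times along almost every line $\delta(\lambda)=\delta^0-\lambda\sigma$.

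**Proposition 2.** There is a number $N_0$, depending only on $n$, such that the following holds for almost every line parallel to $\sigma$. Remove at most $N_0$ suitable points from $\{\lambda:\delta(\lambda)\in\Delta\}$. On each remaining interval, every $\delta(\lambda)$ is good, and $x^*(\delta(\lambda))$ is continuous with constant support.

*Proof:* By Theorem 2 and Fubini's theorem, the good points have full measure on almost every line. Fix such a line. Since $v\ge\mathbf 0$, $x^*$ is $\preceq$-nondecreasing in $\lambda$ on the good points.

Being a sink in $\mathcal D$ is a semialgebraic condition on $(B^1,B^2,\delta^0,\lambda,e)$. Sinks are isolated, so there are finitely many for each parameter value. We apply uniform finiteness and cell decomposition [13, Chapter 3] to the sinks listed in lexicographic order. These give a number $N=N(n)$ such that, after removal of at most $N$ values of $\lambda$, the following hold on each remaining interval:

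- the sinks are the pairwise distinct values of at most $N$ continuous functions $e_j(\lambda)$;
- each $e_j$ has constant support;
- each $\sigma^\top(e_j-e_l)$ has constant sign.

Let $\lambda_0$ lie in such an interval. By monotonicity, $x^*$ has left and right limits at $\lambda_0$ along good points. The branches are distinct at $\lambda_0$, so $x^*$ follows a single branch $e_j$ just to its left and a single branch $e_l$ just to its right.

If $j\ne l$, then $e_j(\lambda_0)\preceq e_l(\lambda_0)$ and these points differ. Hence $\sigma^\top e_j<\sigma^\top e_l$ on the whole interval. No branch can recur, so there are fewer than $N$ switches. Remove these points too.

On each remaining interval, $x^*$ agrees with one continuous branch at a dense set of good points. Any other trajectory is enclosed, in the order $\preceq$, by those of arbitrarily close good points on either side. It therefore converges to the same branch. $\square$

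**Theorem 3.** There are constants $C,h_0>0$, depending on $B^1$, $B^2$, $x(0)$ and $\Delta$, with the following property. For $0<h\le h_0$ and all $\delta\in\Delta$ outside a set of measure at most $Ch$, systems (1) and (2), started at $x(0)$, converge to the same equilibrium. This equilibrium is locally exponentially stable for both systems.

*Proof:* Choose $h_0$ so that Assumption 2 and Lemma 2 apply throughout $\Delta$. Let $\xi(t)$ be the piecewise linear curve with $\xi(kh)=x(k)$, where $x(k)$ solves (2).

By Lemma 2, each monomial in the $i$th component of $f_\delta(x(k))$ is $O(x_i(k))$. During one step, each coordinate of $\xi$, and hence each monomial, changes by a factor $1+O(h)$. So there is a constant $C_1$, independent of $h$ and $\delta$, such that
$$|\dot\xi_i-(f_\delta(\xi))_i|\le C_1h\,\xi_i.$$
Equivalently, $f_{\delta+C_1h\sigma}(\xi)\preceq\dot\xi\preceq f_{\delta-C_1h\sigma}(\xi)$. The set $\mathcal X$ is convex and $PJP$ is Metzler on it. If both shifted rate vectors lie in $\Delta$, the mean value formula and comparison give

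$$x(t;\delta+C_1h\sigma)\preceq\xi(t)\preceq x(t;\delta-C_1h\sigma),\qquad t\ge0. \tag{20}$$

Take a line as in Proposition 2, and let $\delta=\delta(\lambda)$. Suppose that $[\lambda-C_1h,\lambda+C_1h]$ lies in one of the remaining intervals. This excludes a set of $\lambda$ of length at most $2(N_0+2)C_1h$, and hence a set of $\delta$ of measure at most $Ch$.

Write $e(\mu)=x^*(\delta(\mu))$, with support $S$. Let $\Omega$ be the limit set of $x(k)$, so that $F(\Omega)=\Omega$. By (20),
$$e(\lambda-C_1h)\preceq\Omega\preceq e(\lambda+C_1h).$$

We finish with the classical sweeping argument. Let $\mu\in[\lambda,\lambda+C_1h]$ be minimal with $\Omega\preceq e(\mu)$, and suppose that $\mu>\lambda$. By Lemma 1,
$$\Omega=F(\Omega)\preceq F(e(\mu))=e(\mu)-h(\mu-\lambda)Pe(\mu).$$
The right-hand side is strictly below $e(\mu)$, in the order $\preceq$, in every coordinate of $S$, and it vanishes outside $S$. It is therefore $\preceq e(\mu')$ for $\mu'$ slightly smaller than $\mu$, contradicting minimality.

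Thus $\Omega\preceq e(\lambda)$. Symmetrically, $e(\lambda)\preceq\Omega$, so $x(k)\to e(\lambda)$. At this equilibrium the matrix $I+hPJP$ is nonnegative, and its spectral radius is $1+h\,s(J)<1$. $\square$

**Remark 3 (Relation to [3]).** Convergence of all orbits is asserted in [3, Theorem 1] for strongly connected layers with an interior fixed point. The argument there invokes [14], which requires monotonicity and subhomogeneity in the same order. The map $F$ is monotone for $\preceq$ but subhomogeneous for $\le$, so we have not relied on that result. Theorem 3 applies to strongly connected layers as well, and needs no interior fixed point.

## VI. Conclusion

We analyzed the bivirus SIS model on arbitrary directed layers. Repeated near-extinction and reinvasion can continue forever from an open set of initial states, even when the system is strongly monotone in the interior and all equilibria are hyperbolic. For each interior initial state, however, the continuous-time model converges to a sink for almost all healing rates. On a bounded box of rates, the discrete-time model reaches the same sink outside a set of measure $O(h)$.

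Two questions remain open here. Theorem 3 does not describe the dynamics on its exceptional set, and we have not shown that, at a fixed $h$, almost all rates give convergence to a fixed point or a cycle. It would also be useful to characterize the pairs of layers that can support perpetual waves.
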